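\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}

\title{A Short Proof of Soundness for Static Fairness Monitors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fairness monitor watches one run of a decision-making system and reports, after each event, an interval that should contain the long-run bias of the system.
Henzinger, Karimi, Kueffner, and Mallik construct such monitors for partially observed Markov chains with a known bound on the mixing time.
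They derive pointwise and uniform soundness from a McDiarmid-type inequality that rests on Marton couplings.
We prove the same theorem from first principles.
We reweight runs exponentially in the accumulated error and follow one number: the distance of the reweighted chain from stationarity.
It obeys a one-line recursion, which Jensen's inequality turns into the required tail bound.
No coupling, martingale, spectral theory, or ergodic theorem is needed.
The proof also shows that the error bounds for a function of $n$ consecutive observations can be multiplied by $2/(3\sqrt n)$.
\end{abstract}

\section{Introduction}

Runtime verification lets an auditor check a deployed decision-maker for bias without having a model of it.
The auditor sees a single run, whose events depend on one another through a hidden state.
Any guarantee on the verdicts must account for this dependence.

Henzinger, Karimi, Kueffner, and Mallik~\cite{HKKM} model the system as a partially observed Markov chain (POMC), and the fairness property as a bounded specification expression (BSE), which is an arithmetic combination of long-run averages.
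Their main theorem solves the general monitoring problem: given a bound on the mixing time, every BSE has a lightweight monitor that is correct with high probability, either at each fixed time or at all times simultaneously \cite[Theorems~4 and~5]{HKKM}.
Their proof imports its hard step from Paulin~\cite{Paulin}.

We replace that step with an elementary observation.
Let $L$ be the mixing time of a chain, and reweight its runs by $e^{\theta T}$, where $T$ is a running sum of terms that lie in an interval of length one.
Over $L$ steps, mixing halves the distance from stationarity, while reweighting adds at most $\theta L/4$.
The distance therefore never exceeds $\theta L/2$, and this limits how fast $\EE e^{\theta T}$ can grow.

This note provides the following:
\begin{enumerate}
\item \textbf{A self-contained proof.}
We establish the theorem with its original assumptions, error bounds, and resource bounds.
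The only inequalities we import are those of Cauchy--Schwarz, Jensen, and Markov.
\item \textbf{Narrower intervals.}
For a function of $n$ consecutive observations, the same argument replaces the factor $9n^2\tmix$ in the squared error bound by $4(\tmix+n-1)$.
\end{enumerate}

\subsection{Motivating Example}

\noindent\textbf{The lending problem \cite{HKKM}:}
An auditor sees the group, $A$ or $B$, of each loan applicant, followed by the bank's answer, $Y$ or $N$.
Credit scores stay hidden, so the visible sequence need not be Markovian.
If $\rho(u)$ is the long-run frequency of the word $u$, then demographic parity is measured by
$\rho(AY)\div\rho(A)-\rho(BY)\div\rho(B)$.
A monitor encloses each of the four frequencies in an interval and combines the results.
The difficulty is to show that these four intervals are wide enough.

\subsection{Related Work}

Runtime monitoring of fairness goes back to Albarghouthi and Vinitsky~\cite{AV}, and the pointwise theorem for POMCs first appeared in~\cite{HKM}.
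We take the monitor from~\cite{HKKM}.
The union bounds and the interval arithmetic that finish our proof are also taken from these works.
What we change is the concentration argument.

Hoeffding-type inequalities for Markov chains have many proofs.
They use martingales and couplings~\cite{GO,Paulin}, moment expansions~\cite{Rao,SSV}, repeated centering~\cite{Lezaud,Zanetti}, or operators on $L^2$~\cite{FJS}.
Kachaiev~\cite{Kachaiev} recently gave a short proof of the last kind.
We claim no novelty for the inequality itself, and we compare the proofs in Section~\ref{sec:comparison}.

Closest to our argument is that of Chung, Lam, Liu, and Mitzenmacher~\cite{CLLM}, who build on Healy~\cite{Healy}.
They too follow an exponentially reweighted distribution through time.
They leave it unnormalized and track two of its components in $L^2$, whereas we normalize it and track one distance in total variation.
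Such normalized distributions are known as Feynman--Kac flows, and weighing the effect of reweighting against contraction is a standard way to study their stability~\cite{DelMoral}.
Both of our auxiliary estimates are classical.
One is Dobrushin's contraction~\cite{Dobrushin} (see also \cite[Claim~3.3]{CLLM}), and the other is a variant of the derivative computation in the textbook proof of Hoeffding's lemma.

\section{Preliminaries}

\subsection{Basic Notation}

We write $w_{i:j}$ for $w_i\ldots w_j$.
A real function has \emph{width at most $c$} if its values lie in an interval of length $c$.
For probability measures $\alpha$ and $\beta$, let $\alpha(h)$ be the mean of $h$ under $\alpha$, and let $\|\alpha-\beta\|=\sup_A|\alpha(A)-\beta(A)|$ be the total variation distance.
On a countable set this distance equals $\frac12\sum_z|\alpha(z)-\beta(z)|$.
Subtracting from $h$ the midpoint of its range therefore gives
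\begin{equation}\label{eq:tv}
|\alpha(h)-\beta(h)|\le c\,\|\alpha-\beta\|
\qquad\text{if $h$ has width at most $c$.}
\end{equation}

\subsection{Partially Observed Markov Chains}

A POMC consists of a Markov chain $S_1,S_2,\ldots$ on a countable set, with transition matrix $M$ and initial distribution $\lambda$, and a labeling $\ell$ of the states by letters of an alphabet $\mathcal O$.
Only the labels $W_i=\ell(S_i)$ are visible.
If $\lambda$ is stationary, the \emph{mixing time} is the least integer $\tau\ge1$ such that $\|M^\tau(s,\cdot)-\lambda\|\le\frac14$ for every state $s$.
This is the notion that~\cite{HKKM} inherits from \cite[Definition~1.3]{Paulin}.

\section{Monitoring Statistical Properties}

\paragraph{Syntax.}
An \emph{atom} of arity $n\ge1$ is a function $\nu\colon\mathcal O^n\to[a,b]$, where $a<b$.
A BSE is an expression whose leaves are atoms or real constants, and whose operators are $+$, $\cdot$, and $\div$.

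\paragraph{Semantics.}
On a word of length $t\ge n$, an atom evaluates to the average
\[
\sem{\nu}(w_{1:t})=\frac1{t-n+1}\sum_{i=1}^{t-n+1}\nu(w_{i:i+n-1}).
\]
Ordinary arithmetic then defines $\sem{\varphi}(w_{1:t})$ for a BSE $\varphi$.
The value on an infinite word is $\sem{\varphi}(w)=\lim_{t\to\infty}\sem{\varphi}(w_{1:t})$.

\paragraph{Soundness.}
After reading $W_{1:t}$, a monitor outputs an interval, called its \emph{verdict}.
The verdict is \emph{correct} if it contains $\sem{\varphi}(W)$.
The inconclusive verdict $\RR$ always counts as correct.

\begin{definition}
Let $\delta\in(0,1)$.
A monitor is \emph{$\delta$ pointwise sound} if, for each $t$, its verdict at time $t$ is correct with probability at least $1-\delta$.
It is \emph{$\delta$ uniformly sound} if, with probability at least $1-\delta$, all its verdicts are correct.
\end{definition}

\section{Monitoring BSEs on POMCs}

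We work under the hypothesis of \cite[Assumption~3]{HKKM}.

\begin{assumption}\label{ass}
The POMC is irreducible, positively recurrent, and aperiodic, and $\lambda$ is its stationary distribution.
The monitor is given a number $\tmix\ge\tau$.
\end{assumption}

\subsection{Monitoring Algorithm}

\paragraph{Confidence interval.}
For an atom $\nu\colon\mathcal O^n\to[a,b]$ and $t\ge n$, the pointwise and uniform error bounds of~\cite{HKKM} are
\[
\varepsilon^p(\delta,t)=(b-a)\sqrt{\frac{9\,t\,n^2\,\tmix\log(2/\delta)}{2(t-n+1)^2}},
\qquad
\varepsilon^u(\delta,t)=\varepsilon^p\Bigl(\frac{6\delta}{\pi^2t^2},t\Bigr).
\]
Our proof yields the smaller bounds
\[
r^p(\delta,t)=(b-a)\sqrt{\frac{2(\tmix+n-1)\log(2/\delta)}{t-n+1}},
\qquad
r^u(\delta,t)=r^p\Bigl(\frac{6\delta}{\pi^2t^2},t\Bigr).
\]
Indeed, $\tmix+n-1\le n\tmix$ and $t-n+1\le t$, so
\begin{equation}\label{eq:ratio}
\frac{r^p}{\varepsilon^p}=\frac{r^u}{\varepsilon^u}\le\frac{2}{3\sqrt n}.
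\end{equation}

\paragraph{Implementation.}
Algorithm~\ref{alg} is the monitor of \cite[Algorithms~1 and~2]{HKKM}, with the recursion unfolded and with one buffer shared by all atoms.
Each occurrence $\nu_j$ of an atom has an arity $n_j$, an error bound $\varepsilon_j$, and a budget $\delta_j>0$, where $\sum_j\delta_j\le\delta$.
Intervals are combined by $I\odot J=\{x\odot y\mid x\in I,\,y\in J\}$, and constants are one-point intervals.
If a divisor interval contains $0$, the verdict is $\RR$.
We count registers and arithmetic operations at unit cost, and charge $O(n)$ for evaluating an atom of arity $n$.

\begin{algorithm}[ht]
\caption{Monitor for a BSE $\varphi$ whose largest arity is $n$}\label{alg}
\begin{algorithmic}[1]
\Function{Init}{}
\State $t\gets0$; empty the buffer; $y_j\gets0$ for all $j$
\EndFunction
\Function{Next}{$w$}
\State $t\gets t+1$; append $w$ to the buffer and keep its last $n$ letters
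\ForAll{$j$ with $n_j\le t$}
\State $y_j\gets y_j+\nu_j(\text{last $n_j$ letters})$
\State $I_j\gets[\,y_j/(t-n_j+1)\pm\varepsilon_j(\delta_j,t)\,]$
\EndFor
\State \Return $\RR$ if $t<n$, and otherwise $\varphi$ evaluated on the intervals $I_j$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\varphi$ be a BSE with $k$ leaves and largest arity $n$, and let $\delta\in(0,1)$.
On every POMC satisfying Assumption~\ref{ass}, Algorithm~\ref{alg} is $\delta$ pointwise sound with the error bound $\varepsilon^p$ or $r^p$, and $\delta$ uniformly sound with the error bound $\varepsilon^u$ or $r^u$.
It uses $O(k+n)$ space and $O(kn)$ time per observation.
\end{theorem}

With $\varepsilon^p$ and $\varepsilon^u$, this is Theorem~5 of~\cite{HKKM}, and the case $k=1$ is their Theorem~4.

\subsection{Technical Proofs of Correctness}

We first bound the effect of one reweighting, then deduce a tail bound, and finally apply it to windows of consecutive states.

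\paragraph{Reweighting.}
The \emph{tilt} of a probability measure $\QQ$ by a bounded random variable $G$ is the probability measure $\QQ^G$ with density $e^G/\QQ(e^G)$ with respect to $\QQ$.

\begin{lemma}\label{lem:tilt}
If $G$ has width at most $c$, then $\|\QQ^G-\QQ\|\le c/4$.
\end{lemma}

\begin{proof}
A variable of width at most $c$ stays within $c/2$ of a constant, so its standard deviation is at most $c/2$ under any probability measure.
For every event $A$, the quotient rule and Cauchy--Schwarz give
\[
\Bigl|\frac{d}{ds}\QQ^{sG}(A)\Bigr|
=\bigl|\operatorname{Cov}_{\QQ^{sG}}(\mathbf 1_A,G)\bigr|
\le\frac12\cdot\frac c2 .
\]
Integrate over $s\in[0,1]$.
\end{proof}

\paragraph{Concentration.}
The next lemma is the core of the proof.

\begin{lemma}\label{lem:tail}
Let $Z_1,Z_2,\ldots$ be a stationary Markov chain on a countable set, with marginal distribution $\gamma$.
Suppose that, for some $L\ge1$, its $L$-step transition matrix $K$ satisfies $\|K(z,\cdot)-\gamma\|\le\frac14$ for all $z$.
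Let $f$ have width at most $1$ and $\gamma(f)=0$, and put $T_i=f(Z_1)+\dots+f(Z_i)$.
Then, for all $N\ge1$ and $x>0$,
\[
\PP(|T_N|\ge Nx)\le2e^{-Nx^2/(2L)}.
\]
\end{lemma}

\begin{proof}
Let $\theta=x/L$.
Let $\QQ_i$ be the tilt of $\PP$ by $\theta T_i$, and let $\eta_i$ be the distribution of $Z_i$ under $\QQ_i$.
For $i\le0$, set $T_i=0$, $\QQ_i=\PP$, and $\eta_i=\gamma$.
We bound $d_i=\|\eta_i-\gamma\|$.

Fix $i\ge1$.
Under $\QQ_{i-L}$, the state $Z_i$ has distribution $\eta_{i-L}K$.
For $i\le L$ this is stationarity.
For $i>L$ it is the Markov property, since the density of $\QQ_{i-L}$ depends only on $Z_1,\dots,Z_{i-L}$.
Now $\QQ_i$ is the tilt of $\QQ_{i-L}$ by $\theta(T_i-T_{i-L})$, which has width at most $\theta L$.
Also, $\gamma K=\gamma$, and each function $K(\cdot,A)$ has width at most $\frac12$.
Lemma~\ref{lem:tilt} and~\eqref{eq:tv}, respectively, therefore bound the two terms in
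\begin{equation}\label{eq:rec}
d_i\le\|\eta_i-\eta_{i-L}K\|+\|\eta_{i-L}K-\gamma K\|
\le\frac{\theta L}4+\frac{d_{i-L}}2 .
\end{equation}
Since $d_i=0$ for $i\le0$, induction gives $d_i\le\theta L/2$ for all $i$.

By Jensen's inequality and~\eqref{eq:tv},
\[
\frac{\EE e^{\theta T_{i-1}}}{\EE e^{\theta T_i}}
=\eta_i(e^{-\theta f})
\ge e^{-\theta\eta_i(f)}
\ge e^{-\theta d_i}
\ge e^{-\theta^2L/2}.
\]
Multiplying over $i=1,\dots,N$ gives $\EE e^{\theta T_N}\le e^{N\theta^2L/2}$.
By Markov's inequality, $\PP(T_N\ge Nx)\le e^{N\theta^2L/2-\theta Nx}=e^{-Nx^2/(2L)}$.
The same argument for $-f$ bounds the other tail.
\end{proof}

\paragraph{Correctness.}
It remains to apply the lemma to the monitor.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Atoms.}
Fix an atom $\nu\colon\mathcal O^n\to[a,b]$, writing $n$ for its own arity in this step.
The windows $Z_i=S_{i:i+n-1}$ form a stationary Markov chain; call its marginal distribution $\gamma$.
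Put $L=\tau+n-1$, so that $Z_{i+L}$ begins $\tau$ steps after $Z_i$ ends.
For a set $A$ of windows, let $h(s)=\PP(Z_1\in A\mid S_1=s)\in[0,1]$.
If the window $z$ ends in the state $s$, then~\eqref{eq:tv} gives
\[
|\PP(Z_{i+L}\in A\mid Z_i=z)-\gamma(A)|=|(M^\tau h)(s)-\lambda(h)|\le\tfrac14 .
\]
Let $\mu=\EE\,\nu(W_{1:n})$.
Apply Lemma~\ref{lem:tail} with $f(Z_i)=(\nu(W_{i:i+n-1})-\mu)/(b-a)$, $N=t-n+1$, and $x=r^p(\delta,t)/(b-a)$.
For all $t\ge n$ and all $\delta\in(0,1)$, we get
\begin{equation}\label{eq:point}
\PP\bigl(|\sem{\nu}(W_{1:t})-\mu|\ge r^p(\delta,t)\bigr)\le\delta .
\end{equation}
Since $\sum_{t\ge1}6/(\pi^2t^2)=1$, a union bound over time yields
\begin{equation}\label{eq:unif}
\PP\bigl(\exists t\ge n\colon|\sem{\nu}(W_{1:t})-\mu|\ge r^u(\delta,t)\bigr)\le\delta .
\end{equation}
Here $r^u(\delta,t)\to0$ as $t\to\infty$, and $\delta$ is arbitrary, so $\sem{\nu}(W)=\mu$ almost surely.
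Thus~\eqref{eq:point} and~\eqref{eq:unif} are the two soundness claims for $\nu$.
By~\eqref{eq:ratio}, they also hold with $\varepsilon^p$ and $\varepsilon^u$.

\smallskip\noindent\textbf{Expressions.}
Apply this to each $\nu_j$ with its budget $\delta_j$.
With probability at least $1-\delta$, every $I_j$ contains $\sem{\nu_j}(W)$: at the given time in the pointwise case, and at all times in the uniform case.
Suppose this happens and the verdict is not $\RR$, so that no divisor interval contains $0$.
By structural induction and the limit laws, the value of each subexpression exists and lies in its computed interval.
Hence the verdict is correct.

\smallskip\noindent\textbf{Resources.}
The monitor stores $n$ letters and $O(k)$ numbers.
Each update evaluates at most $k$ atoms and $k-1$ interval operations, which takes $O(kn)$ time.
\end{proof}

\subsection{Comparison with Existing Proofs}\label{sec:comparison}

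\paragraph{Couplings.}
The proof in~\cite{HKKM} identifies the limit with the ergodic theorem, verifies unbiasedness and bounded differences, and then invokes \cite[Corollaries~2.11 and~2.17]{Paulin}.
Those results cut the run into blocks, construct a Marton coupling from Goldstein's maximal coupling, bound the norm of the resulting mixing matrix, and apply a martingale argument.
They cover all functions with bounded differences, but the monitor needs only sums.

\paragraph{Martingales.}
For sums one can solve the Poisson equation and apply the Azuma--Hoeffding inequality~\cite{GO}.
Used directly, this puts $\tmix^2$ in the squared error bound, which is too weak for Theorem~\ref{thm:main}.
The linear dependence can be recovered by splitting the run into $L$ interleaved chains and recombining their bounds by convexity, a device of Hoeffding~\cite{Hoeffding} used in~\cite{CLLM}.
This is the shortest route we know how to assemble from earlier work.
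It needs Dobrushin's contraction and Hoeffding's lemma, which are comparable to our two auxiliary estimates.
It also needs the splitting, the Poisson series, the martingale decomposition with its boundary terms, and the recombination.
Recursion~\eqref{eq:rec} and one use of Jensen's inequality replace these four steps.

\paragraph{Spectral methods.}
The short proofs of Rao~\cite{Rao} and Kachaiev~\cite{Kachaiev} assume that one transition strictly contracts mean-zero functions in $L^2$.
The window chain fails this for $n\ge2$, because a transition turns a function of the first coordinate into the same function of the second.
To use them, one again splits the run and converts the mixing time into an $L^2$ bound, as in~\cite{CLLM}, before the moment or operator estimates begin.
Lemma~\ref{lem:tail} uses the definition of the mixing time directly.

\section{Conclusion}

The soundness of fairness monitors for POMCs follows from the recursion $d_i\le d_{i-L}/2+\theta L/4$.
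It yields the pointwise bound, the uniform bound, and the existence of the long-run value being monitored.

We have not treated the companion result \cite[Theorem~12]{HKKM}, which concerns a different, randomized monitor for transition probabilities of fully observed chains and assumes no bound on the mixing time.
That result is independent of the theorem proved here.

\end{document}
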